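# Exact Modulus of Continuity of the Relaxed ONE-L1 Algorithm for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed orthonormal expansion $\ell_1$-minimization (rONE-L1) algorithm of Yang, Zhang, Deng and Lu reconstructs sparse signals using a rapidly growing penalty. Its limit fits the measurements but need not solve basis pursuit, so it defines a decoder of its own. This correspondence asks how far that limit can move when the measurements are perturbed. For a prescribed penalty sequence with growth factor $r>1$, the largest change caused by a perturbation of normalized size $\epsilon$ is shown to be
$$(1+o(1))\,\epsilon\sqrt{\frac{r\ln(1/\epsilon)}{2(r-1)\ln r}}.$$
The worst case is over all dimensions, all matrices with orthonormal rows and all measurements. No sparsity or restricted isometry is assumed. The order of the modulus is also determined for every convex penalty sequence with summable reciprocals. In contrast, the exact version of the algorithm has no dimension-free modulus, even for Gaussian measurements.

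**Index Terms.** Augmented Lagrange multiplier, compressed sensing, $\ell_1$ minimization, modulus of continuity, stability.

## I. Introduction

In compressed sensing (CS), a sparse signal $x^o\in\mathbb R^N$ is to be found from $n<N$ linear measurements $b=Ax^o$, possibly corrupted by noise. A map from measurements to reconstructions is called a decoder. The best known one solves the basis pursuit problem
$$(\mathrm{BP})\qquad \min_x\|x\|_1,\ \text{ subject to } Ax=b.$$

Yang, Zhang, Deng and Lu [1] gave two augmented Lagrange multiplier algorithms for (BP) when $A$ has orthonormal rows. The exact one, eONE-L1, solves (BP). The relaxed one, rONE-L1, performs a single soft thresholding per multiplier update and was much faster in their experiments. They proved that it converges to a feasible point whenever the penalties satisfy $\sum_t\mu_t^{-1}<\infty$, and they recommended $\mu_t=r^t\mu_0$. With such penalties the limit of a relaxed method can fail to be optimal, as Lin, Chen and Ma [2] showed for robust principal component analysis. Both papers treat this as the price of speed.

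The stability of decoders has been studied in several senses. Classical guarantees [3], [4] compare the output with a sparse signal. They do not show that two nearby measurement vectors have nearby outputs when the signal is only roughly sparse. Lipschitz bounds are known for linear programs [5] and for the LASSO [6], with constants that depend on the conditioning of submatrices of $A$. The explicit bounds in [7] concern $\ell_p$ regularization with $p>1$, which gives up exact recovery. Chouzenoux, Della Valle and Pesquet [8] bounded the Lipschitz constant of $t$ forward-backward steps. Their weighted norms can be tuned to give order $\sqrt t$ for iterative soft thresholding (IST), but this bound diverges with $t$. Cohen, DeVore, Petrova and Wojtaszczyk [9] proved by Lipschitz extension that stable decoders exist under restricted isometry. Their argument does not apply to a given algorithm.

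This correspondence regards the limit of rONE-L1 as a function of $b$ and asks for its modulus of continuity. To our knowledge the question has not been considered. We show that one modulus serves for all dimensions and all matrices with orthonormal rows. Its order is $\epsilon^{p/(p+1)}$ for $\mu_t=(t+1)^p$ with $p>1$, and $\epsilon\sqrt{\ln(1/\epsilon)}$ for exponential growth. In the latter case we find the exact constant. The upper bound follows from a short energy estimate. Most of the work lies in constructing instances that attain it.

The relaxation is responsible for this stability. For Gaussian measurements, a perturbation of norm $O(1)$ can move the output of eONE-L1 by $\sqrt N$, which is the size of the signal. It moves the output of rONE-L1 by only $O(\sqrt{\ln N})$.

Section II determines the modulus. Section III compares the two algorithms for Gaussian measurements, and Section IV concludes.

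## II. Stability of rONE-L1

### A. Preliminary: Soft Thresholding and Clipping

The Euclidean norm is written $\|\cdot\|$, the transpose is denoted by $'$, and $e_i$ is a coordinate vector. For $\lambda>0$, define entrywise
$$C_\lambda(w)=\max\{-\lambda,\min\{w,\lambda\}\},\qquad S_\lambda(w)=w-C_\lambda(w).$$
Thus $S_\lambda$ is soft thresholding. Both functions are nondecreasing, so
$$\langle S_\lambda(w)-S_\lambda(\tilde w),\ C_\lambda(w)-C_\lambda(\tilde w)\rangle\ge0. \tag{1}$$
Also $\|C_\lambda(w)\|\le\lambda\sqrt N$ for $w\in\mathbb R^N$.

### B. Problem Description

Assume $AA'=I$. Fix a sequence $0<\mu_0<\mu_1<\cdots$ with $\sum_t\mu_t^{-1}<\infty$, and put
$$\lambda_t=\mu_t^{-1},\qquad \kappa_0=0,\qquad \kappa_t=\mu_{t-1}/\mu_t\quad(t\ge1).$$
Eliminating the expanded matrix from [1, Algorithm 2] gives the following form.

> **Algorithm 1: rONE-L1 [1]**
>
> Input: $A$ and $b$. Set $x_0=0$ and $y_0=0$. For $t=0,1,\dots$:
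>
> 1. $x_{t+1}=S_{\lambda_t}\big(x_t+A'(b-Ax_t+\lambda_ty_t)\big)$;
> 2. $y_{t+1}=y_t+\mu_t(b-Ax_{t+1})$.

Let $Q=A'A$, $P=I-Q$ and $a=A'b$. Let $u_t=a+Px_t$ be the projection of $x_t$ onto the feasible set, let $w_t$ be the argument of $S_{\lambda_t}$ in line 1, and let $c_t=w_t-x_{t+1}$. Since $Aw_t=b+\lambda_ty_t$, line 2 reads $y_{t+1}=\mu_tAc_t$. Hence, starting from $u_0=a$ and $c_{-1}=0$,
$$w_t=u_t+\kappa_tQc_{t-1},\qquad c_t=C_{\lambda_t}(w_t),\qquad u_{t+1}=u_t-Pc_t. \tag{2}$$
Moreover,
$$\|x_{t+1}-u_{t+1}\|=\|Q(\kappa_tc_{t-1}-c_t)\|\le2\lambda_t\sqrt N. \tag{3}$$
So $x_t$ and $u_t$ both converge to
$$\Delta(b)=a-\sum_{t\ge0}Pc_t,$$
which is the feasible limit of [1, Theorem 2].

We call $(Q,a)$ an *instance*. Every nonzero orthogonal projection $Q$ and every $a$ in its range arise from some $A$ and $b$. The map $b\mapsto a$ is an isometry.

The quantity to be determined is
$$\Omega(\epsilon)=\sup\left\{\frac{\|\Delta(b)-\Delta(\tilde b)\|}{\sqrt N}\ :\ \frac{\|b-\tilde b\|}{\sqrt N}\le\epsilon\right\}, \tag{4}$$
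where $n$, $N$, $A$, $b$ and $\tilde b$ all vary. Division by $\sqrt N$ puts errors on the scale of one signal entry, which is also the scale of the thresholds.

### C. General Penalty Sequences

The first theorem adapts the usual energy argument for multiplier methods (see, e.g., [2]) to two runs with different data.

**Theorem 1.** *Let $\gamma_t=2-\kappa_t-\kappa_{t+1}$. For every $\epsilon>0$,*
$$\Omega(\epsilon)^2\le\epsilon^2+\sum_{t\ge0}\min\left\{\frac{\epsilon^2}{\gamma_t},\ 4\epsilon\lambda_t\right\}. \tag{5}$$

*Proof.* Mark the second run by a tilde and put
$$e=a-\tilde a,\qquad p_t=P(u_t-\tilde u_t),\qquad q_t=Q(c_t-\tilde c_t).$$
By (2) we have the orthogonal decompositions
$$c_t-\tilde c_t=(p_t-p_{t+1})+q_t,\qquad x_{t+1}-\tilde x_{t+1}=p_{t+1}+(e+\kappa_tq_{t-1}-q_t).$$
Therefore (1) gives
$$\begin{aligned}0&\le2\langle p_{t+1},p_t-p_{t+1}\rangle+2\langle e+\kappa_tq_{t-1}-q_t,q_t\rangle\\
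&\le\|p_t\|^2-\|p_{t+1}\|^2+2\|e\|\|q_t\|+\kappa_t\|q_{t-1}\|^2-(2-\kappa_t)\|q_t\|^2.\end{aligned}$$
Thus $E_t=\|p_t\|^2+\kappa_t\|q_{t-1}\|^2$ satisfies $E_0=0$ and
$$E_{t+1}-E_t\le2\|e\|\|q_t\|-\gamma_t\|q_t\|^2. \tag{6}$$
The right side is at most $\|e\|^2/\gamma_t$. It is also at most $4\|e\|\lambda_t\sqrt N$, because $\|q_t\|\le2\lambda_t\sqrt N$. Since $\|u_t-\tilde u_t\|^2\le\|e\|^2+E_t$, summing over $t$ proves (5). ∎

**Remark 1.**

(1) Exact recovery by rONE-L1 is automatically robust. If $\Delta(Ax^o)=x^o$, then for every signal $x$ and noise $e$,
$$\|\Delta(Ax+e)-x^o\|\le\sqrt N\,\Omega\!\left(\frac{\|x-x^o\|+\|e\|}{\sqrt N}\right).$$
By contrast, the noise sensitivity of $\ell_1$ minimization diverges near its phase transition [10].

(2) The proof uses only (1) and the bound on $\|c_t\|$. It therefore applies to the proximal map of any convex $L$-Lipschitz regularizer, such as the nuclear norm, with $L$ in place of $\sqrt N$.

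The next theorem shows that (5) has the correct order for convex penalty sequences. Put
$$M_t=\sum_{s=0}^t\mu_s,\qquad H(\epsilon)=\sum_{t\ge0}\lambda_t\min\{1,\epsilon M_t\}.$$
Since $\lambda_tM_t\ge1$, monotone convergence gives $H(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$.

**Theorem 2.** *For $0<\epsilon\le\lambda_0$,*
$$\Omega(\epsilon)^2\ge\tfrac1{48}\,\epsilon H(\epsilon).$$
*If the increments $\mu_{t+1}-\mu_t$ are nondecreasing, then also $\Omega(\epsilon)^2\le5\,\epsilon H(\epsilon)$ for all sufficiently small $\epsilon$.*

*Proof.* Write $H=H(\epsilon)=\sum_tm_t$, where $m_t=\lambda_t\min\{1,\epsilon M_t\}$. With $m_{-1}=0$,
$$m_t=\min\{\lambda_t,\ \epsilon+\kappa_tm_{t-1}\}.$$
As $H\ge m_0=\epsilon$, the number $\sigma=\sqrt{\epsilon/(4H)}$ is at most $1/2$. Take $N=3$ and $P=hh'$, where
$$h=\left(\sqrt{(1-\sigma^2)/2},\ -\sqrt{(1-\sigma^2)/2},\ \sigma\right)'.$$
Let $\tilde a=R(1,1,0)'$ and $a=\tilde a+\epsilon Qe_3/(1-\sigma^2)$. The third entry of $a$ is $\epsilon$, and $\|a-\tilde a\|\le\epsilon\sqrt3$.

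By (2), $\|w_t-a\|\le2\sqrt3\sum_s\lambda_s$, and likewise for the second run. For large $R$, the first two entries of $c_t$ and of $\tilde c_t$ therefore equal $\lambda_t$ at all times. Induction then gives $P\tilde c_t=0$. If $\zeta_t$ is the third entry of $c_t$, then $Pc_t=\sigma\zeta_th$ and
$$\zeta_t=C_{\lambda_t}\left(\Big[\epsilon-\sigma^2\sum_{s<t}\zeta_s-\sigma^2\kappa_t\zeta_{t-1}\Big]+\kappa_t\zeta_{t-1}\right).$$
Suppose that $m_s/2\le\zeta_s\le m_s$ for $s<t$. The bracket then lies between $\epsilon-2\sigma^2H=\epsilon/2$ and $\epsilon$, so $m_t/2\le\zeta_t\le m_t$ as well. The two limits thus differ by at least $\sigma H/2=\sqrt{\epsilon H}/4$. Dividing by $\sqrt3$ proves the lower bound.

If the increments are nondecreasing, then
$$\mu_t^2-\mu_0^2=\sum_{s=1}^t(\mu_s-\mu_{s-1})(\mu_s+\mu_{s-1})\le2(\mu_t-\mu_{t-1})M_t.$$
Once $\mu_t^2\ge2\mu_0^2$, this gives $\gamma_t\ge1-\kappa_t\ge\mu_t/(4M_t)$, so the $t$th term of (5) is at most $4\epsilon m_t$. The finitely many other terms contribute $O(\epsilon^2)=o(\epsilon H)$. ∎

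**Remark 2.** No penalty sequence gives a Lipschitz bound that is uniform in $A$, even for $2\times3$ matrices. For $\mu_t=(t+1)^p$ with $p>1$, splitting the sum at $t\asymp\epsilon^{-1/(p+1)}$ gives $H(\epsilon)\asymp\epsilon^{(p-1)/(p+1)}$. Hence $\Omega(\epsilon)\asymp\epsilon^{p/(p+1)}$.

### D. Exponentially Increasing Penalties

From now on $\mu_t=r^t\mu_0$ with $r>1$. Put $\kappa=1/r$ and $\theta=1-\kappa$. Then $\gamma_t\ge2\theta$, and splitting (5) at the first $t$ with $8\theta\lambda_t\le\epsilon$ gives
$$\Omega(\epsilon)^2\le\epsilon^2\left[1+\frac1{2\theta}\left(\Big\lceil\log_r^+\frac{8\theta\lambda_0}{\epsilon}\Big\rceil+\frac1\theta\right)\right], \tag{7}$$
where $\log_r^+=\max\{\log_r,0\}$.

To attain the leading constant, (6) must be nearly maximal at most steps. We arrange this by controlling which entries lie below the threshold at each time. Lemma 1 constructs a switch, that is, an entry lying below the threshold exactly during a prescribed time interval. Lemma 2 finds a switching pattern that amplifies a perturbation as much as (6) allows.

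**Lemma 1.** *There are $\eta\in(0,1)$ and an integer $s_0$, depending only on $r$, with the following property. For all integers $s_1\ge0$ and $s_2\ge s_1+s_0$, there is an instance in $\mathbb R^3$ for which the first entry of $w_t$ satisfies*
$$|w_{t,1}|\le\lambda_t-\eta\lambda_{s_2}\quad(s_1\le t<s_2),\qquad w_{t,1}\ge\lambda_t+\eta\lambda_{s_2}\quad(\text{all other }t).$$

*Proof.* Let $\eta=(1-\sqrt\kappa)/8$, so that $\theta\ge8\eta$ and $\sqrt r-1\ge8\eta$. Choose $s_0$ with $\sqrt r\,\kappa^{s_0}\le1/8$. Let $Q$ project onto the span of $(1,-1,0)'$ and
$$\nu=(\sigma,\sigma,\sqrt{1-2\sigma^2})',\qquad\sigma=\eta\theta\kappa/(3\sqrt3).$$
Take $a=R\nu+\xi_0(1,-1,0)'$, with $R$ and $\xi_0$ to be chosen. Write the first two entries of $w_t$ as $\omega_t+\xi_t$ and $\omega_t-\xi_t$.

From (2),
$$w_{t+1}=S_{\lambda_t}(w_t)+Q\big[(1+\kappa)c_t-\kappa c_{t-1}\big].$$
The bracket has norm at most $3\sqrt3\lambda_t$, and $Q(1,1,0)'/2=\sigma\nu$. Hence
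$$\omega_{t+1}=\tfrac12\big[S_{\lambda_t}(\omega_t+\xi_t)+S_{\lambda_t}(\omega_t-\xi_t)\big]+d_t,\qquad|d_t|\le\eta\theta\lambda_{t+1}. \tag{8}$$
Since $(1,-1,0)'$ lies in the range of $Q$, (2) also gives
$$\xi_{t+1}=\xi_0+\tfrac\kappa2(c_{t,1}-c_{t,2}). \tag{9}$$

*Times $t\le s_1$.* First let $\xi_0=0$, so that all $\xi_t$ vanish. The number $\omega_{s_1}$ is continuous in $R$, is zero at $R=0$, and tends to infinity with $R$. Fix $R$ so that $\omega_{s_1}=\lambda_{s_1}/2$. By (8), $\omega_{t+1}\ge\lambda_{t+1}/2$ implies $\omega_t\ge\lambda_t+\lambda_{t+1}/4$. Backward induction gives $\omega_t\ge\lambda_t+\lambda_{s_1}/4$ for $t<s_1$.

Now keep $R$ and set
$$\xi_0=\frac{\sqrt r\,\lambda_{s_2}}{1+\kappa+\dots+\kappa^{s_2-s_1}},\qquad\text{so that}\qquad\theta\lambda_{s_2}\le\xi_0\le\frac{\lambda_{s_1}}8.$$
By induction, $c_t$ is unchanged for $t<s_1$, and $w_t$ is only shifted by $\xi_0(1,-1,0)'$ for $t\le s_1$. The first two entries are thus at least $\lambda_t+\lambda_{s_1}/8$ before time $s_1$. At time $s_1$ their moduli are at most $5\lambda_{s_1}/8$.

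*Times $s_1<t\le s_2$.* As long as both entries have stayed below the threshold since time $s_1$, (8) and (9) give
$$|\omega_t|\le\eta\theta\lambda_t,\qquad\xi_t=\xi_0(1+\kappa+\dots+\kappa^{t-s_1}).$$
For $t<s_2$ we have $\xi_t\le\sqrt r\,\lambda_{s_2}\le\sqrt\kappa\,\lambda_t$. Both moduli are then at most $(1-7\eta)\lambda_t$, and the induction continues. It ends with $\xi_{s_2}=\sqrt r\,\lambda_{s_2}$.

*Times $t\ge s_2$.* We claim that
$$\xi_t\ge\lambda_t+8\eta\lambda_{s_2},\qquad|\omega_t|\le\eta\theta\sum_{j=s_2}^t\lambda_j\le\eta\lambda_{s_2}.$$
This holds at $t=s_2$. If it holds at time $t$, then $c_{t,1}=-c_{t,2}=\lambda_t$. Hence $\xi_{t+1}=\xi_0+\lambda_{t+1}$ and $\omega_{t+1}=\omega_t+d_t$, so it holds at time $t+1$. In particular $w_{t,1}\ge\lambda_t+7\eta\lambda_{s_2}$. ∎

We next define the linearization of (2) along a switching pattern. Let $\hat Q=I-\hat P$ be an orthogonal projection in $\mathbb R^d$, and let $\hat a$ lie in its range with $\|\hat a\|\le1$. Give each coordinate a *window*, which is a possibly empty integer interval in $[0,T)$. Let $D_t$ keep the coordinates whose windows contain $t$ and set the others to zero. The resulting *switched system with horizon $T$* is
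$$\hat w_t=\hat u_t+\kappa\hat Q\hat c_{t-1},\qquad\hat c_t=D_t\hat w_t,\qquad\hat u_{t+1}=\hat u_t-\hat P\hat c_t, \tag{10}$$
with $\hat u_0=\hat a$ and $\hat c_{-1}=0$.

For $t\ge T$ we have $\hat c_t=0$ and $\hat u_t=\hat u_T$. Since $\langle\hat w_t-\hat c_t,\hat c_t\rangle=0$, the derivation of (6) applies with $e=\hat a$, $p_t=\hat P\hat u_t$ and $q_t=\hat Q\hat c_t$. It gives $E_t\le T/(2\theta)$. As $\hat w_t=\hat a+p_t+\kappa q_{t-1}$, we obtain
$$\|\hat w_t\|\le1+\sqrt{T/(2\theta)}\qquad\text{for all }t. \tag{11}$$

The next proof turns a vector at little loss of length by projecting it onto a succession of nearby lines. This device is familiar from the study of products of projections [11]. Each stage is analyzed through principal angles, as in [12].

**Lemma 2.** *Let $0<K<1/(2\theta)$. There is a dimension $d$ such that, for every sufficiently large $T$, some switched system in $\mathbb R^d$ with horizon $T$ has $\|\hat u_T\|^2\ge KT$, and all its nonempty windows have length at least $s_0$.*

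*Proof.* *Parameters.* Take $0<\beta<\pi/2$ and an integer $J\ge2$. For $1\le j\le J$, put
$$\beta_j=\frac{j-1}{J-1}\beta,\quad k_j=\cos\beta_j,\quad\ell_j=(\cos\beta_j,\sin\beta_j)',\quad n_j=(-\sin\beta_j,\cos\beta_j)'.$$
Let $\chi_1=0$, and let $\chi_j=(k_j/k_{j-1})\langle\ell_{j-1},\ell_j\rangle<1$ for $j\ge2$. Define
$$\tau_j=\frac\theta{k_j^2}\ln(2-\chi_j)>0,\qquad\tau=\sum_{j=1}^J\tau_j.$$
For fixed $\beta$ and $j\ge2$, we have $1-\chi_j=\frac\beta{J-1}\tan\beta_j+O(J^{-2})$. Therefore, as $J\to\infty$,
$$\tau\to\theta\ln2+\theta\int_0^\beta\frac{\tan s}{\cos^2s}\,ds=\theta\ln2+\frac\theta2\tan^2\beta.$$
So $1/(4k_J^2\tau)$ tends to $1/(2\theta)$ if first $J\to\infty$ and then $\beta\to\pi/2$. Fix $\beta$ and $J$ with
$$\frac1{4k_J^2\tau}>K. \tag{12}$$
All limits below are for $T\to\infty$.

*The system.* Put $\phi=\sqrt{\tau/T}$, $\sigma=(2J)^{-1/2}$ and $d=J+3$, and number the coordinates from $0$. Let $U$ be a $d\times2$ matrix whose row $0$ is $(\phi,0)$ and whose row $j$ is $\sigma n_j'$ for $1\le j\le J$. For large $T$, the sum of the outer products of these rows is at most $I$. The last two rows can therefore be chosen so that $U'U=I$. Set $\hat P=UU'$ and $\hat a=\hat Qe_0$.

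Let $t_0=0$ and $t_j=\lfloor T(\tau_1+\dots+\tau_j)/\tau\rfloor$. Coordinate $0$ has window $[0,T)$. Coordinate $j$ has window $[t_{j-1},t_j)$, which we call stage $j$. The last two windows are empty. The length of stage $j$ is $\tau_j/\phi^2+O(1)$, which tends to infinity.

By (10), $\hat u_t=\hat a-Uz_t$, where $z_0=0$ and $z_{t+1}=z_t+U'\hat c_t$. We prove by induction on $j\ge1$ that
$$\phi z_{t_j}\to\frac{\ell_j}{2k_j}. \tag{13}$$

*One stage.* Let $B$ consist of rows $0$ and $j$ of $U$. Let $\psi$ be either singular value of $B$, with unit vectors satisfying $Bv=\psi f$ and $B'f=\psi v$. Regard $f$ as a vector in $\mathbb R^d$ supported on $\{0,j\}$, and put
$$g_t=\langle v,z_t\rangle-\langle f,\hat a\rangle/\psi,\qquad\zeta_t=\langle f,\hat c_t\rangle.$$
Within stage $j$, (10) gives
$$g_{t+1}=g_t+\psi\zeta_t,\qquad\zeta_{t+1}=-\psi g_{t+1}+\kappa(1-\psi^2)\zeta_t.$$
Hence the sequence $g_t$, $t_{j-1}\le t\le t_j$, obeys the linear recurrence with characteristic polynomial
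$$X^2-(1+\kappa)(1-\psi^2)X+\kappa(1-\psi^2). \tag{14}$$
By (11), $\|z_t\|$ and $|\zeta_t|$ are $O(1/\phi)$.

The larger singular value tends to $\sigma\in(0,1)$. At $\psi=\sigma$, polynomial (14) is positive at $\pm1$ and its constant term lies in $(0,1)$. Both roots are thus inside the unit disc. For this singular value, $\phi g_{t_j}\to0$, and so $\phi\langle v,z_{t_j}\rangle\to0$.

For the smaller singular value, $\det B=\phi\sigma k_j$ gives $\psi/\phi\to k_j$. Choose the sign of $v$ so that $v\to\ell_j$. Then entry $0$ of $f=Bv/\psi$ tends to $1$, and so $\langle f,\hat a\rangle\to1$. The roots of (14) are
$$X_1=1-\psi^2/\theta+O(\psi^4),\qquad X_2=\kappa+O(\psi^2).$$
At $t=t_{j-1}$ we have $g_t=O(1/\phi)$ and $g_{t+1}-X_1g_t=O(1)$. The coefficient of the second root is therefore $O(1)$, and
$$\phi g_{t_j}=e^{-k_j^2\tau_j/\theta}\,\phi g_{t_{j-1}}+o(1)=\frac{\phi g_{t_{j-1}}}{2-\chi_j}+o(1).$$
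The induction hypothesis, or $z_0=0$ when $j=1$, gives $\phi g_{t_{j-1}}\to(\chi_j-2)/(2k_j)$. Hence $\phi g_{t_j}\to-1/(2k_j)$, which means that $\phi\langle v,z_{t_j}\rangle\to1/(2k_j)$. The two singular directions together prove (13).

Finally, $\|\hat u_T\|^2\ge\|z_T\|^2=(1+o(1))\,T/(4k_J^2\tau)$, and (12) completes the proof. ∎

The main result follows by combining the two constructions.

**Theorem 3.** *Let $\mu_t=r^t\mu_0$ with $r>1$ and $\mu_0>0$. Then*
$$\lim_{\epsilon\to0}\frac{\Omega(\epsilon)}{\epsilon\sqrt{\ln(1/\epsilon)}}=\sqrt{\frac r{2(r-1)\ln r}}.$$

*Proof.* The upper bound is (7). For the lower bound, fix $0<K<1/(2\theta)$ and take $d$ from Lemma 2. Put $\epsilon_1=\epsilon\sqrt{3d}$, and let $T$ be the largest integer with
$$\epsilon_1\left(1+\sqrt{T/(2\theta)}\right)\le\eta\lambda_T. \tag{15}$$
Then $T\sim\ln(1/\epsilon)/\ln r$ as $\epsilon\to0$. Take the switched system of Lemma 2 with this horizon.

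For each nonempty window, take the corresponding instance of Lemma 1. For each empty window, take the instance $(I,(2\lambda_0,0,0)')$, for which $w_{t,1}\ge\lambda_t+\lambda_0$ at all times. Let $(\bar Q,\bar a)$ be the direct sum of these $d$ instances, with iterates $\bar u_t,\bar w_t,\bar c_t\in\mathbb R^{3d}$. Identify the first coordinates of the summands with the coordinates of the switched system, and extend $\hat Q$, $\hat a$ and the iterates of (10) by zeros.

Each of these $d$ entries of $\bar w_t$ stays at distance at least $\eta\lambda_T$ from $\pm\lambda_t$. It lies between these two values exactly during its window. By (11) and (15),
$$C_{\lambda_t}(\bar w_t\pm\epsilon_1\hat w_t)=\bar c_t\pm\epsilon_1\hat c_t\qquad\text{for all }t. \tag{16}$$

Now let $N=6d$, and define an orthogonal projection on $\mathbb R^{3d}\times\mathbb R^{3d}$ by
$$Q(g+h,\ g-h)=(\bar Qg+\hat Qh,\ \bar Qg-\hat Qh).$$
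The vectors $\tilde a=(\bar a,\bar a)$ and $a=\tilde a+\epsilon_1(\hat a,-\hat a)$ lie in its range, and $\|a-\tilde a\|\le\epsilon\sqrt N$. By (16) and induction on $t$, the two runs of (2) are
$$\tilde u_t=(\bar u_t,\bar u_t),\qquad u_t=\tilde u_t+\epsilon_1(\hat u_t,-\hat u_t).$$
Their limits differ by exactly $\epsilon_1(\hat u_T,-\hat u_T)$. Hence
$$\Omega(\epsilon)\ge\epsilon\|\hat u_T\|\ge\epsilon\sqrt{KT}.$$
Let $\epsilon\to0$, and then let $K\to1/(2\theta)=r/(2(r-1))$. ∎

**Remark 3.**

(1) The constant is asymptotic to $1/(\sqrt2\,(r-1))$ as $r\to1$. It is about $36$ at $r=1.02$, the largest value recommended for rONE-L1 in [1]. Thus $r$ governs stability as well as speed and precision.

(2) The extremal matrices depend on $\epsilon$, but they can have arbitrarily large dimension and any limiting sampling ratio. To see this, replace every coordinate by a block of $L$ equal copies, and let $Q$ act as any orthogonal projection on the vectors with zero block sums. The iterates remain constant on blocks, and the ratios in (4) are unchanged.

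### E. Relationship with IST

IST with continuation is the iteration
$$x_{t+1}=S_{\lambda_t}\big(x_t+A'(b-Ax_t)\big).$$
It is (2) with the memory term $\kappa_tQc_{t-1}$ deleted. The proof of Theorem 1 then applies with $\gamma_t=2$, and bounds the modulus of IST by $(1+o(1))\,\epsilon\sqrt{\ln(1/\epsilon)/(2\ln r)}$.

The experiments in [1] show that the memory term enlarges the recovery region at a given $r$. Theorem 3 shows that it also multiplies the worst-case sensitivity, asymptotically, by at least $\sqrt{r/(r-1)}$.

### F. Implementation Details

So far both runs have used the same penalties, whereas in practice $\lambda_0$ is computed from the data. Write $\Delta_\lambda$ for the limit with $\lambda_0=\lambda$. By (2), $\Delta_{\rho\lambda}(\rho b)=\rho\Delta_\lambda(b)$ for $\rho>0$. With $\rho=\tilde\lambda/\lambda\le1$, this gives
$$\Delta_\lambda(b)-\Delta_{\tilde\lambda}(\tilde b)=(1-\rho)\Delta_\lambda(b)+\big[\Delta_{\tilde\lambda}(\rho b)-\Delta_{\tilde\lambda}(\tilde b)\big].$$
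Consider the rule $\lambda_0=c\|b\|/\sqrt N$ with a constant $c>0$. Then $\|\Delta_\lambda(b)\|\le(1+c/\theta)\|b\|$, so the first term has norm at most $(1+c/\theta)\|b-\tilde b\|$. Also, $\rho b$ is the projection of $b$ onto the ball of radius $\|\tilde b\|$. Hence $\|\rho b-\tilde b\|\le\|b-\tilde b\|$, and (7) bounds the bracket. This rule therefore adds only a Lipschitz term.

In [1], $\lambda_0$ is a quantile of the moduli of the entries of $A'b$. A quantile can be moved by changing a single entry, and we make no dimension-free claim when it is recomputed for each run.

## III. Gaussian Measurements

Fix $0<\delta<1$ and let $n=\lceil\delta N\rceil$. Let $Z$ be an $n\times N$ standard Gaussian matrix and $A=(ZZ')^{-1/2}Z$. An event holds *with high probability* if its probability tends to one as $N\to\infty$.

### A. Exact Recovery

The bounds of Section II would mean little if exact recovery forced $r\to1$ as $N\to\infty$. The following auxiliary lemma rules this out. It combines a sharpness condition, as in [13], with Goffin's argument for geometrically decreasing steps [14]. We do not optimize its condition on $r$.

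**Lemma 3.** *Let $0<\alpha\le1$, and suppose that*
$$\|x^o+h\|_1\ge\|x^o\|_1+\alpha\sqrt N\|h\|\qquad\text{for all }h\in\ker A. \tag{17}$$
*If $\|x^o\|\le\lambda_0\sqrt N$ and $\theta\le\alpha^2/18$, then $\Delta(Ax^o)=x^o$.*

*Proof.* Let $h_t=u_t-x^o\in\ker A$ and $d_t=\|h_t\|/\sqrt N$. The vector $g=c_t/\lambda_t$ satisfies $\|g\|_\infty\le1$ and $\langle g,x_{t+1}\rangle=\|x_{t+1}\|_1$. Using (3) twice and then (17),
$$\langle g,h_{t+1}\rangle\ge\|u_{t+1}\|_1-\|x^o\|_1-4\lambda_tN\ge N(\alpha d_{t+1}-4\lambda_t).$$
Taking the inner product of $h_{t+1}=h_t-\lambda_tPg$ with $h_{t+1}$ gives
$$d_{t+1}^2\le d_td_{t+1}-\lambda_t(\alpha d_{t+1}-4\lambda_t).$$
So either $d_{t+1}\le8\lambda_t/\alpha$ or $d_{t+1}\le d_t-\alpha\lambda_t/2$. Since $d_0\le\lambda_0$ and $\theta\le\alpha^2/18$, induction yields $d_t\le9\lambda_t/\alpha\to0$. ∎

Kashin's theorem [15, Ch. 6] provides $c_\delta\in(0,1]$ such that, with high probability, $\|h\|_1\ge c_\delta\sqrt N\|h\|$ for all $h\in\ker A$. For a $k$-sparse signal $x^o$,
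$$\|x^o+h\|_1\ge\|x^o\|_1+\|h\|_1-2\sqrt k\,\|h\|.$$
Thus (17) holds with $\alpha=c_\delta/2$ whenever $k\le c_\delta^2N/16$. With $\mu_0=1$ and a fixed $r=r(\delta)>1$, both rONE-L1 and (BP) recover all such signals of norm at most $\sqrt N$.

### B. Comparison with eONE-L1

When (BP) has a unique solution, eONE-L1 converges to it [1, Theorem 1]. The two algorithms agree on the sparse signals just described, but their stability differs sharply elsewhere.

**Theorem 4.** *Fix $r>1$ and $\mu_0>0$. With high probability there are $b$ and $\tilde b$ with*
$$\|b-\tilde b\|\le\frac4{\sqrt\delta\,(1-\sqrt\delta)}$$
*whose (BP) solutions $x$ and $\tilde x$ are unique, have norms at most $\sqrt N$, and satisfy $\|x-\tilde x\|=\sqrt N$. For every pair of measurement vectors this close, $\|\Delta(b)-\Delta(\tilde b)\|=O(\sqrt{\ln N})$, with a constant depending only on $\delta$, $r$ and $\mu_0$.*

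*Proof.* The last assertion is (7) with $\epsilon=O(N^{-1/2})$.

Let $Z_F$ be the submatrix of $Z$ formed by a set $F$ of $n$ columns. The eigenvalues of $Z_F'Z_F$ have joint density proportional to
$$\prod_i\xi_i^{-1/2}e^{-\xi_i/2}\prod_{i<j}|\xi_i-\xi_j|$$
on $(0,\infty)^n$ [16]. Shifting all variables by $s>0$ shows that $\Pr\{\min_i\xi_i>s\}\le e^{-ns/2}$. Take $s=4/\delta$ and a union bound over at most $2^N$ sets. With high probability, every $Z_F$ has a singular value at most $2/\sqrt\delta$.

Also with high probability, all singular values of $Z$ exceed $(1-\sqrt\delta)\sqrt N/2$ [17, Theorem II.13]. Every $F$ then supports a vector $h$ with
$$\|h\|=\sqrt N,\qquad\|Ah\|\le\frac4{\sqrt\delta\,(1-\sqrt\delta)}. \tag{18}$$

Let $g$ be a vertex of the polytope $\{g\in\operatorname{range}A':\|g\|_\infty\le1\}$, and let $F=\{i:|g_i|=1\}$. Gaussian columns are almost surely in general position, so $|F|=n$ and $A_F$ is invertible. Suppose that $x$ is supported on $F$ and that $x_ig_i\ge0$ for all $i$. If $Az=Ax$, then
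$$\|z\|_1\ge\langle g,z\rangle=\langle g,x\rangle=\|x\|_1.$$
Equality forces $z$ to be supported on $F$, and hence $z=x$. So $x$ is the unique (BP) solution for $Ax$.

Take $h$ from (18) for this $F$, and set
$$x_i=\tfrac12(g_i|h_i|+h_i),\qquad\tilde x_i=\tfrac12(g_i|h_i|-h_i).$$
Both vectors have the required support and signs, their norms are at most $\|h\|$, and $x-\tilde x=h$. The theorem follows with $b=Ax$ and $\tilde b=A\tilde x$. ∎

## IV. Conclusion

The feasible limit of rONE-L1 has been studied as a decoder. For prescribed penalties, it has a modulus of continuity that is independent of the dimension and of the sampling matrix. The order of this modulus was found for all convex penalty sequences with summable reciprocals, and its exact asymptotic value was found for exponential ones. Basis pursuit has no such modulus, even for Gaussian measurements, so the relaxation improves worst-case stability in addition to speed. The matrices attaining the modulus are specially constructed. Whether the factor $\sqrt{\ln(1/\epsilon)}$ also occurs for large Gaussian or partial discrete cosine transform matrices remains open.
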